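# The Extended Neighborhood and the Quality of Local Optima under Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended neighborhood N\* of a neighborhood structure N is the largest structure with the same local optima as N on every instance. Orlin and Sharma introduced it with the hypothesis that a large N\* leads to good local optima. We prove a sharp form of this hypothesis for maximization with independent exponential weights. Let the feasible set S be any family of n-element sets with (ln|S|)/n → ∞, and let N be any neighborhood structure. With high probability, every local optimum x achieves at least a fraction ln|N\*(x)|/ln|S| − o(1) of the optimal weight. For the TSP we prove two converses, for neighborhoods that do not depend on the lengths of the paths that a move leaves unchanged. First, if ln|N\*|/ln|S| converges, the expected number of local optima is |S|/|N\*| up to a factor n^{o(n)}. Moves of any size are allowed. Second, if there are finitely many types of move and each is connected, then the same count holds with high probability, and the worst local optimum has ratio ln|N\*|/ln|S| + o(1).

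## 1. Introduction

Let S be a nonempty family of n-element subsets of a finite ground set. Given weights c_e on the elements, we wish to maximize c(x) = Σ_{e∈x} c_e over x ∈ S. We denote the optimal value by OPT. A *neighborhood structure* N assigns to each x ∈ S a set N(x) ⊆ S that contains x and does not depend on c. The solution x is *locally optimal* if c(y) ≤ c(x) for all y ∈ N(x).

Orlin and Sharma [2002] call two structures *LO-equivalent* if they have the same local optima for every c. They define the *extended neighborhood* N\* as the largest structure that is LO-equivalent to N. All real weights are allowed in this definition, so N\* is the same for maximization and minimization. We identify sets with their incidence vectors and use the following consequences of their characterization.

**Proposition 1** (Orlin and Sharma). *If x is locally optimal, then c(y) ≤ c(x) for all y ∈ N\*(x). If y ∈ S and y − x is a sum of vectors z − x with z ∈ N(x), then y ∈ N\*(x).*

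Orlin and Sharma were motivated by the hypothesis that neighborhoods with very large extensions have better local optima, and they left it to be tested empirically. Proposition 1 gives it little direct support. For example, it shows only that a 2-optimal tour is no worse than a vanishing fraction of all tours, and it says nothing about the weight of that tour.

We show that under exponential weights the single number |N\*| determines, to first order, both the quantity and the worst quality of the local optima of a wide class of neighborhoods. Unless stated otherwise, the weights are independent and exponential with mean 1. "With high probability" (w.h.p.) means with probability tending to 1 as n → ∞. "TSP" means the symmetric problem on n cities in maximization form, so that ln|S| = (1 + o(1)) n ln n.

Our results are the following.

1. For every problem with (ln|S|)/n → ∞ and **every** neighborhood structure, w.h.p. all local optima satisfy c(x)/OPT ≥ ln|N\*(x)|/ln|S| − o(1). For the TSP, the same guarantee holds for every log-concave weight density on [0, ∞).

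2. For every *length-independent* TSP neighborhood (defined in Section 4) such that ln|N\*|/ln|S| converges, a given tour is locally optimal with probability n^{o(n)}/|N\*|. The neighborhood may be exponentially large, and its moves may have any size.

3. For these neighborhoods, a large extension is necessary for a worst-case guarantee. If all local optima have ratio at least ρ on all nonnegative instances, then |N\*| ≥ |S|^{ρ−o(1)}.

4. For a length-independent neighborhood with finitely many types of move, ln|N\*|/ln|S| converges to an explicit number γ. If the moves are connected, and in some other cases, then w.h.p. the worst local optimum has ratio γ + o(1) and there are |S|^{1−γ+o(1)} local optima.

Section 2 discusses related work, and Section 3 proves the first result. Section 4 contains the main combinatorial step, which turns overlapping moves into members of an extended neighborhood. Section 5 proves the second and third results, and Sections 6 and 7 prove the fourth. Section 8 concludes.

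## 2. Neighborhood Size, Random Weights and Local Optima

If the objective values of all solutions are independent with a common continuous law, then x is locally optimal with probability exactly 1/|N(x)|. This is the usual starting point for the study of random landscapes; see, for example, Kauffman and Levin [1987]. It agrees with the rule of thumb in Ahuja et al. [2002] that larger neighborhoods have better local optima.

For linear objectives the formula fails badly. The 2-opt neighborhood has O(n²) members, yet it is LO-equivalent to the exponentially large independent 2-opt neighborhood of Potts and van de Velde [1995]. Our second result says that the formula is restored, on a logarithmic scale, when N is replaced by N\*.

The earlier results that we know for random linear objectives treat one neighborhood at a time. For 2-opt with uniform costs, Engels and Manthey [2009] bound the expected approximation ratio. Manthey and van Rhijn [2024] bound the expected number of 2-optimal tours by O(1.2098ⁿ √(n!)) when n − 1 is a power of two. Addario-Berry et al. [2019] find the exponential rate of the probability of local optimality, and the conditional energy, for single flips in the Sherrington–Kirkpatrick model. These works use other distributions and do not involve N\*.

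Section 3 builds on Barvinok and Samorodnitsky [2007], who follow work of Talagrand. They showed that for weights with exponential tails, the expected maximum weight in a large set family is close to the logarithm of its size. Lemma 1 uses their induction on the ground set, applied to a negative exponential moment. The resulting tail bound is strong enough to treat the extended neighborhoods of all solutions at once.

We will use one standard estimate. If G_r is a sum of r independent exponential variables with mean 1, then Markov's inequality for exp((1 − 1/μ)G_r) gives

P(G_r ≥ t) ≤ μ^r e^{−t+t/μ} for all μ ≥ 1 and all real t. (1)

## 3. A Guarantee for Every Neighborhood Structure

**Lemma 1.** *Let F be a nonempty family of sets with at most n elements each. For all λ ≥ 1 and u ≥ 0,*

P( max_{y∈F} c(y) ≤ ln|F| − n ln(2λ) − u ) ≤ e^{−λu}.

**Proof.** Let M(F) = max_{y∈F} (c(y) + |y| ln(2λ)). By Markov's inequality it suffices to prove that

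E e^{−λM(F)} ≤ |F|^{−λ}.

We use induction on the ground set. The claim is clear when the ground set is empty. Otherwise fix an element e. Let F₀ consist of the sets that avoid e, and let F₁ consist of the other sets with e deleted. Put p = |F₁|/|F| and q = 2λp. We may assume that p > 0.

If q ≥ 1, the inequality M(F) ≥ ln(2λ) + M(F₁) bounds the expectation by (q|F|)^{−λ}, which suffices.

Suppose that q < 1. When c_e ≥ ln(1/q) we use M(F) ≥ c_e + ln(2λ) + M(F₁), and otherwise we use M(F) ≥ M(F₀). Both M(F₀) and M(F₁) are independent of c_e. Hence

|F|^λ E e^{−λM(F)} ≤ q/(1 + λ) + (1 − q)(1 − p)^{−λ}.

The first term is at most q/2. Since (1 − p)^λ ≥ 1 − q/2, the second is at most (1 − q)/(1 − q/2) ≤ 1 − q/2. ♦

**Theorem 1.** *Let S be a family of n-element sets and let N be any neighborhood structure on S. Put λ = 1 + (ln|S|)/n and Δ = n ln(25λ). For independent exponential weights the following hold.*

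*(a) With probability at least 1 − 2^{1−n}, we have |OPT − ln|S|| ≤ Δ, and every local optimum x satisfies c(x) ≥ ln|N\*(x)| − Δ.*

*(b) Each x ∈ S is locally optimal with probability at most (70λ²)ⁿ/|N\*(x)|.*

**Proof.** Since ln 12.5 > 2, Lemma 1 gives, for every nonempty F ⊆ S,

P( max_{y∈F} c(y) ≤ ln|F| − Δ ) ≤ e^{−2λn}. (2)

Apply (2) to S and to all of the families N\*(x). The total failure probability is at most (|S| + 1)e^{−2λn} ≤ 2e^{−2n} ≤ 2^{−n}. With Proposition 1, this gives both lower bounds in (a).

For the upper bound on OPT, let t = ln|S| + Δ, and note that t ≤ 4λn. By (1) with μ = 4λ,

P(OPT ≥ t) ≤ |S|(4eλ)ⁿ e^{−t} = (4e/25)ⁿ ≤ 2^{−n}.

For (b), let t = ln|N\*(x)| − Δ, so that t ≤ λn. If x is locally optimal, then either c(x) ≥ t or every member of N\*(x) has weight at most t. By (1) with μ = λ and by (2), this has probability at most

(25eλ²)ⁿ/|N\*(x)| + e^{−2λn} ≤ (70λ²)ⁿ/|N\*(x)|. ♦

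When λ → ∞ we have Δ = o(ln|S|), and we obtain the following.

**Corollary 1.** *If (ln|S|)/n → ∞, then under exponential weights w.h.p. every local optimum x satisfies*

c(x)/OPT ≥ ln|N\*(x)| / ln|S| − o(1).

*The error term does not depend on N or x.*

The corollary applies, for example, to tours, assignments and multidimensional assignments. For the TSP it extends to many other distributions.

**Theorem 2.** *Let φ be positive and nondecreasing on (0, ∞), with φ(t)/t nonincreasing. Give each edge e of the TSP the weight φ(c_e), where the c_e are independent and exponential. Then the conclusion of Corollary 1 holds for every neighborhood structure.*

Every log-concave density on [0, ∞), including the uniform and half-normal densities, arises from such a φ. Indeed, its cumulative hazard function is convex, and the inverse of that function is concave and nonnegative.

**Proof.** Let ℓ = ln n, and let X be the sum of max(c_e − ℓ, 0) over all edges. Then EX < n, so w.h.p. X = o(nℓ). The assumptions on φ give

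min(t, ℓ)/ℓ ≤ φ(t)/φ(ℓ) ≤ max(t, ℓ)/ℓ.

Thus the new weight of any tour y lies between φ(ℓ)(c(y) − X)/ℓ and φ(ℓ)(n + X/ℓ). By (2), w.h.p. every family N\*(x) contains a tour y with c(y) ≥ ln|N\*(x)| − o(nℓ). Now apply Proposition 1 to the new weights. ♦

## 4. A Lower Bound on the Size of the Extended Neighborhood

From now on we consider the TSP. A *move* replaces a tour T by a different tour T′. It *removes* the edges of T∖T′ and *adds* those of T′∖T. Its *size* is the number of added edges. It is *full* if it removes every edge of T.

For a move that is not full, the *sites* are the maximal paths of removed edges. Along T they alternate with the maximal paths of T ∩ T′, which we call *common paths*.

Two moves have the same *pattern* if one is obtained from the other by relabeling cities and changing the lengths of common paths, keeping these lengths positive. A move that is not full can therefore be transplanted to any other tour. One places its sites on vertex-disjoint paths of the same lengths, in the same cyclic order and direction.

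We say that N is *length-independent* if it consists, for all n, of the moves whose patterns lie in some fixed set. This set is arbitrary and may be infinite. Examples, including k-opt, appear in Section 6. For such an N the number |N\*(T)| depends only on n, and we denote it by ν(n).

Fix a tour T on n cities. Consider a list of moves of N at T whose sizes sum to r, and form the union of their sets of added edges. Let 𝒰_r be the family of all such unions. Let 𝒰′_r be the subfamily obtained without full moves.

The moves in a list may overlap. Even when they do not, performing them together may create many subtours. The next theorem shows that neither difficulty has much effect on the count.

**Theorem 3.** *For each length-independent N there is a constant h such that, for all n ≥ 3, r ≥ 1, B ≥ 1 and m ≥ (B + h)r,*

|𝒰′_r| ≤ 2ⁿ (64B)^r ν(m)^{1/B}.

**Proof.** We encode B members of 𝒰′_r by one tour in an extended neighborhood, together with a small amount of further information.

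Let T = 1, 2, …, n, 1. For each U ∈ 𝒰′_r fix a list that produces it, and sort all sites of its moves by their first cities, breaking ties arbitrarily. The sites of any one move then appear in their cyclic order. Call the resulting sequence of pairs (first city, length) the *footprint* of U.

There are at most 2^{n+r} choices for the first cities and at most 2^r for the lengths. Hence some footprint is shared by at least 2^{−n−2r}|𝒰′_r| sets. Fix it, and let s ≤ r be its number of sites. Let U₁, …, U_B be any sets with this footprint, with repetitions allowed.

*Step 1. Separating the moves.* Build a new tour T̂ from s *blocks*, each followed by one *spacer* edge. Block i consists of B paths joined end to end, each as long as the i-th site of the footprint. We call these paths *slots*, and we call their B + 1 end cities the *junctions* of the block.

An *arrangement* assigns the B slots of each block bijectively to the B lists. Given an arrangement, place the i-th site of each list on its slot in block i. Different sites of one move lie in different blocks, in their original cyclic order. Thus every move is transplanted to a move of N at T̂, and the transplanted moves remove disjoint sets of edges.

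Perform all of these moves at once. The result is a 2-regular multigraph Y.

*Step 2. Reducing the number of cycles.* The added edges of each move form paths whose ends are ends of sites. The multigraph Y is obtained by gluing these paths and the spacers together at the junctions. At each junction, the path end belonging to the slot or spacer on its left is glued to the one belonging to the slot or spacer on its right. In particular, every cycle of Y contains a junction. Changing the arrangement changes only the gluing.

Choose an arrangement that minimizes the number of cycles. Suppose that three junctions z₁, z₂, z₃, in this order in one block, lie on three different cycles. Let L_i and R_i be the left and right ends glued at z_i. Exchange the run of slots between z₁ and z₂ with the run between z₂ and z₃. The new gluings are L₁R₂, L₂R₃ and L₃R₁, and all others are unchanged. This joins the three cycles into one, a contradiction.

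So the junctions of each block meet at most two cycles, and Y has at most 2s cycles.

*Step 3. Joining the cycles by moves of N.* Call a move *straight* if T′ can be oriented so that it traverses every common path in the same direction as T. We distinguish three cases, according to the patterns of N that are not full.

*Case 1: every pattern is straight and preserves the cyclic order of its common paths.* Then every maximal path of added edges joins the two ends of a single site. Hence Y visits the junctions in the same order as T̂, and it is already a single cycle.

*Case 2: some pattern is not straight.* Fix a move with this pattern and two of its common paths P₁, P₂ that T′ traverses in opposite directions. Write its initial tour as P₁I₁P₂I₂. The move replaces I₁ and I₂ by two paths on the same cities. One joins their first cities and the other joins their last cities.

By length-independence, we may place I₁ and I₂ on any two disjoint subpaths of T̂ with the right lengths. If these subpaths are contained in different cycles of Y, the move joins those cycles.

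*Case 3: all patterns are straight, but one changes the cyclic order.* Fix a move with this pattern and three of its common paths that occur in T in the order P₁, P₂, P₃ and in T′ in the order P₁, P₃, P₂. Write its initial tour as P₁I₁P₂I₂P₃I₃. The move replaces I₁, I₂, I₃ by three paths on the same cities, running from the first city of I_i to the last city of I_{i+1}, with indices modulo 3. If we place I₁, I₂, I₃ on three different cycles of Y, the move joins all three.

In this case Y has an odd number of cycles. To see this, let σ be the successor permutation of T̂. A straight move changes σ to σπ, where π permutes the tails of the removed edges. The permutation π is even, because σ and σπ are both cycles through all cities. Our moves remove disjoint sets of edges, so Y is the graph of σ multiplied by all of their permutations π. This product has the same sign as σ, and so it has an odd number of cycles.

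In Cases 2 and 3, let n₀ be the number of cities in the fixed move. Choose one junction on each cycle of Y. Expand it, in both T̂ and Y, into a path with 2n₀ + 1 edges, attaching the left and right ends to the two ends of that path. For the moves already performed, this only lengthens common paths.

Each new path has room in its interior for two disjoint paths I_i. Number the cycles C₁, C₂, …. In Case 2, join the pairs (C₁, C₂), (C₂, C₃), and so on. In Case 3, join the triples (C₁, C₂, C₃), (C₃, C₄, C₅), and so on. We obtain a single cycle.

In all cases T̂ now has at most (B + h)r cities, where h = 4n₀ + 3 and n₀ = 0 in Case 1. Lengthen the last spacer until there are exactly m cities, and number them along T̂ from the start of the first block. The final Y is a tour, and Y − T̂ is a sum of move vectors of N at T̂. By Proposition 1, Y ∈ N\*(T̂).

*Step 4. Decoding.* In addition to Y, record the following:

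- the arrangement, in at most B^{Br} ways;
- the set of expanded junctions, in at most 4^{Br} ways;
- at each end of each slot, which of the two edges of Y belongs to that slot, in at most 4^{Br} ways.

These data identify the added edges of each list and assign both ends of each such edge to slots. The footprint maps the cities of each slot back to cities of T. Hence the data determine U₁, …, U_B. It follows that

(2^{−n−2r}|𝒰′_r|)^B ≤ (16B)^{Br} ν(m),

which is the required inequality. ♦

**Corollary 2.** *Let N be length-independent, and let β > lim sup ln ν(n)/(n ln n). There is a constant C ≥ 1 such that, for all large n,*

|𝒰_r| ≤ Cⁿ n^{βr} for all 0 ≤ r ≤ 2n. (3)

**Proof.** Choose β′ strictly between the upper limit and β. Then ν(m) = O(m^{β′m}). Choose B with β′(1 + h/B) ≤ β, and apply Theorem 3 with m = (B + h)r. This proves (3) for 𝒰′_r. There are at most ν(n) full moves, each has size n, and a list of total size at most 2n contains at most two of them. So (3) also holds for 𝒰_r, with a larger C. ♦

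## 5. The Probability That a Tour Is Locally Optimal

We next show that if there are few unions of moves, then a tour is locally optimal with comparatively high probability. The proof records a small set of edges that accounts for all heavy moves, in the spirit of Kleitman and Winston [1982].

**Lemma 2.** *Suppose that (3) holds for some β ≥ 0, and let a > β. With probability at least n^{−an}e^{−O(n)}, the tour T is locally optimal and c(T) ≤ n(a ln n + 2).*

**Proof.** Put w = a ln n. Starting with U = ∅ and r = 0, repeat the following step while it is possible. Find a move whose set A of added edges satisfies c(A∖U) > w|A|, replace U by U ∪ A, and increase r by |A|. At all times U ∈ 𝒰_r and c(U) ≥ wr.

Each member of 𝒰_r has at most r edges. By (3) and by (1) with μ = w,

Σ_{U∈𝒰_r} P(c(U) ≥ wr) ≤ Cⁿ (e w n^{β−a})^r for r ≤ 2n. (4)

If r ever exceeds n, it first does so at a value of at most 2n. By (4), this has probability o(1).

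For a fixed set U, let Q_U be the event that c(A∖U) ≤ w|A| for every move. This event is independent of the weights on U, and it holds for the set U at which the procedure stops. Hence, for large n,

1/2 ≤ Σ_{r≤n} Σ_{U∈𝒰_r} P(c(U) ≥ wr) P(Q_U).

By (4), the coefficients of the terms P(Q_U) sum to at most 2Cⁿ. So some fixed U with at most n edges has P(Q_U) ≥ C^{−n}/4.

Now consider three independent events: Q_U holds; every edge of U has weight at most 1; and every edge of T has weight in [w + 1, w + 2]. Their joint probability is at least n^{−an}e^{−O(n)}. When they all hold, a move of size k adds weight at most (w + 1)k and removes weight at least (w + 1)k. ♦

**Theorem 4.** *Let N be length-independent, and suppose that ln ν(n)/(n ln n) → γ. Under exponential weights,*

P(T is locally optimal) = n^{o(n)}/ν(n).

*Thus the expected number of local optima is |S|^{1−γ+o(1)}. Conditional on T being locally optimal, c(T)/(n ln n) converges to γ in probability.*

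**Proof.** The upper bound on the probability is Theorem 1(b). The lower bound follows from Corollary 2 and Lemma 2, since a may be arbitrarily close to γ.

Fix δ > 0. By (1), the event c(T) ≥ (γ + δ)n ln n has probability at most n^{−(γ+δ−o(1))n}. If T is locally optimal and c(T) ≤ (γ − δ)n ln n, then every member of N\*(T) has weight at most (γ − δ)n ln n. By Lemma 1 with λ = ln n, this has probability exp(−Ω(n ln² n)). Both probabilities are negligible compared with n^{−(γ+o(1))n}. ♦

The argument also has a consequence that involves no random model.

**Corollary 3.** *Let N be length-independent. Suppose that every local optimum has weight at least ρ·OPT on every sufficiently large TSP instance with nonnegative weights. Then lim sup ln ν(n)/(n ln n) ≥ ρ.*

**Proof.** Let a exceed the upper limit, and let δ > 0. By Lemma 1 with λ = ln n, the event OPT ≤ (1 − δ)n ln n has probability exp(−Ω(n ln² n)). This is smaller than the probability in Lemma 2. So some instance has a local optimum with ratio at most a/(1 − δ) + o(1). Let a decrease to the upper limit and let δ decrease to 0. ♦

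## 6. The Exponent for Finitely Many Patterns

The *components* of a move are the connected components of the graph formed by its removed and added edges. At each city, the numbers of removed and added edges are equal. So each component has equally many removed and added edges, and we call this number its size. A component of size k with s sites has k + s cities. A pattern is *connected* if it has one component.

**Theorem 5.** *Let N be given by a finite nonempty set of patterns that are not full. Then ln ν(n)/(n ln n) converges to*

γ = max (s − j)/k,

*where the maximum is over the patterns, and a pattern has size k, s sites and j components.*

**Proof.** Designate one site in each component. To describe a member of 𝒰_r, sort the components of its list by the first cities of their designated sites. There are at most 2^{n+r} choices for these cities and e^{O(r)} choices for the types of the components. At most γr sites remain, and each has at most n positions. Thus (3) holds with β = γ. Comparing Lemma 2 with Theorem 1(b) gives ν(n) ≤ n^{(γ+o(1))n}.

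For the lower bound, take a pattern that attains the maximum. Divide a tour on st(k + 1) cities into s consecutive groups, each made of t intervals of k + 1 cities. Choose t moves with this pattern so that the i-th site of each move begins an interval of group i, and each interval is used once.

Put all designated sites of the u-th move in the u-th intervals of their groups. In the other s − j groups, assign the intervals by arbitrary permutations. The union of the added edges reveals which intervals belong to a common component, and so it determines these permutations. Hence |𝒰′_{kt}| ≥ (t!)^{s−j}.

For fixed B and large m, take t = ⌊m/((B + h)k)⌋. Theorem 3 gives ν(m) ≥ (t!)^{B(s−j)}e^{−O(m)}. The lower limit is therefore at least γB/(B + h), and B is arbitrary. ♦

We call such a neighborhood *regular* if every component of every pattern satisfies (s − 1)/k ≤ γ, where s and k now refer to the component. A finite set of connected patterns is always regular.

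**Example 1.** The following neighborhoods are regular. In the first three rows, we require the sites listed to be vertex-disjoint.

| Neighborhood | Sites | γ |
|---|---|---|
| Exchange two cities | two of length 2 | 1/4 |
| Reinsert one city | one of length 2, one of length 1 | 1/3 |
| Exchange q cities cyclically | q of length 2 | (q − 1)/(2q) |
| 2-opt | two of length 1 | 1/2 |
| Double bridge | four of length 1, in two components | 1/2 |
| k-opt, k ≥ 2 fixed | at most k edges in all | 1 − 1/k |

In the last row, the maximum is attained by reversing each of k − 1 consecutive segments in place. City exchange, reinsertion and 2-opt all have Θ(n²) moves, but their exponents differ. The double bridge has Θ(n⁴) moves and a smaller exponent than 3-opt, which has Θ(n³).

**Example 2.** Allow any permutation of any set of cities that are pairwise at distance at least 3 along the tour. This assignment-type neighborhood has infinitely many patterns and at least ⌊n/3⌋! members.

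A list of total size r has r/2 sites, and its union is determined by the sites and the cities placed in them. So (3) holds with β = 1/2, and as above ν(n) ≤ n^{(1/2+o(1))n}. The cyclic exchanges give the matching lower bound. Thus Theorem 4 applies with γ = 1/2, the same exponent as for 2-opt.

## 7. The Worst Local Optimum of a Typical Instance

Theorem 4 concerns an expectation, which could be dominated by rare instances. We now show that this does not happen for regular neighborhoods. The difficulty is that a typical instance has some exceptionally heavy edges, near which a light tour can always be improved. We construct a tour that is heavy near all of the exceptions and light almost everywhere else.

We need the following special case of the theorem of Ferber et al. [2017] on pseudorandom digraphs.

**Proposition 2** (Ferber, Nenadov, Noever, Peter and Škorić). *Let p = ω(ln⁸m / m). For large m, a digraph on m vertices has a directed Hamiltonian cycle if it has the following properties:*

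*(i) all in-degrees and out-degrees are at least 0.9mp;*

*(ii) every set X of at most (ln m)²/p vertices spans at most |X|(ln m)^{2.1} arcs;*

*(iii) for disjoint sets X and Y of at least (ln m)^{1.1}/p vertices each, there are at most 1.01|X||Y|p arcs from X to Y.*

**Theorem 6.** *Let N be a regular neighborhood, for example one given by finitely many connected patterns. Let γ = lim ln|N\*|/ln|S|. Under exponential weights, w.h.p. the worst local optimum has weight (γ + o(1))·OPT, and the number of local optima is |S|^{1−γ+o(1)}.*

**Proof.** Corollary 1 gives the lower bound on the weight. Theorem 1(b) and Markov's inequality give the upper bound on the number. It remains to construct light local optima and to count them.

Let K bound the sizes of the patterns. Fix a with γ < a < 1, a small ε > 0, and

η = min{ (1 − a)/2, 1/(16K²) }.

Write ξ_e = c_e/ln n, so that P(ξ_e > t) = n^{−t}. Put τ = 1 + η and p = (ln n)⁹/n. We use four graphs on the cities.

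- E₊ consists of the edges with ξ_e > τ.
- G consists of the edges with ξ_e ≥ 1 − 2Kη.
- H₁ keeps each edge with 1 − η ≤ ξ_e ≤ 1, independently, with probability q₁.
- H₀ keeps each edge with a ≤ ξ_e ≤ a + 1/ln n, independently, with probability q₀.

Choose q₀ and q₁ so that each pair of cities lies in H_i with probability 2p − p². Then q₀ = n^{a−1+o(1)}. Orient each edge of H_i at random in one or both directions, so as to obtain a digraph D_i whose arcs appear independently with probability p. We will not need D₀ and D₁ to be independent of each other. All of the assertions below hold w.h.p.

*Step 1. The heaviest edges.* The expected number of cycles in E₊ is o(1), and its expected total weight is O(n^{1−η} ln n). So E₊ is a forest with o(n) edges and total weight o(n).

Let F ⊆ E₊ maximize Σ_{e∈F}(ξ_e − τ) subject to all degrees being at most 2. Then F is a union of disjoint paths. The linear relaxation of this problem is integral, because a forest is bipartite. Complementary slackness gives numbers π_v ≥ 0, equal to zero unless v has degree 2 in F, such that the *reduced weights* ξ′_{uv} = ξ_{uv} − π_u − π_v satisfy

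ξ′_e ≥ τ for e ∈ F, and ξ′_e ≤ τ for e ∉ F. (5)

For edges outside E₊ the second inequality is automatic.

*Step 2. The exceptions.* Consider a component of a pattern, with size k and s sites. Call a copy of it on our cities *exceptional* if its removed edges all lie in H₀ ∪ H₁ ∪ E₊ and its added edges have total ξ-weight greater than ak. By (1), the expected number of exceptional copies is at most

n^{k+s}(5p)^k n^{−ak+o(1)} = n^{s−ak+o(1)}.

Regularity gives s − ak < 1. Hence the set W of cities that lie in exceptional copies has size o(n).

Call an edge *bad* if it lies on a cycle of G with at most 2K edges. Two such cycles with a common city form a graph with at most 4K edges and more edges than vertices. The expected number of these graphs in G is O(n^{−1+8K²η}) = o(1). So every city meets at most two bad edges.

Also, every city has only O(1) neighbors in H₁ that meet E₊. Indeed, among 2L such neighbors we can choose L that meet distinct edges of E₊. The expected number of these configurations is at most n(2pn^{1−η})^L, which is o(1) for a large constant L.

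*Step 3. The tour.* Let Z be a set of ⌈εn⌉ cities, fixed in advance. Let V′ be the set of cities that lie outside Z ∪ W and do not meet F.

By a union bound, D₀ has an arc from X to Y for all disjoint sets X and Y of at least n/ln n cities each. We apply the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov [2012] to D₀ restricted to V′. At the moment when the finished and unvisited sets have equal size, there is no arc from the first to the second, so both are smaller than n/ln n. The stack is then a directed path P that contains all but o(n) cities of V′.

Form a digraph whose vertices are the path P, the paths of F with arbitrary orientations, and all remaining cities regarded as trivial paths. It has m = (ε + o(1))n vertices. Join one path to another if D₁ has an arc from the last city of the former to the first city of the latter, and the underlying edge is not bad.

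We check the conditions of Proposition 2. Every city has (1 + o(1))εnp in-neighbors and out-neighbors in Z in the digraph D₁. By Step 2, only O(1) of them are lost to F or to bad edges. This proves (i).

Conditions (ii) and (iii) concern the number of arcs of D₁ from a set of last cities to a set of first cities. We bound this number for all pairs of sets of cities, disjoint or not, so the dependence of P on D₁ causes no difficulty. By Chernoff's inequality, two sets of equal size x ≤ (ln m)²/p violate the bound in (ii) with probability exp(−Ω(x(ln n)^{2.1})). Two sets of sizes x, y ≥ (ln m)^{1.1}/p violate the bound in (iii) with probability exp(−Ω((x + y)(ln n)^{1.1})). There are at most n^{x+y} pairs of sets of sizes x and y, and at most n values of m. A union bound proves both conditions.

Proposition 2 now gives a tour T that consists of P, F and m edges of H₁ that are not bad. Its weight is at most (a + ε + o(1))n ln n, and at least (1 − 2ε)n of its edges lie in H₀.

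*Step 4. Local optimality.* Suppose that a move improves T. Then one of its components, say of size k, adds more weight than it removes. Every edge of T lies in H₀ ∪ H₁ ∪ E₊ and has ξ_e ≥ a. So this component is exceptional, and its cities lie in W. In particular, it removes no edge of P.

The component is also improving for the reduced weights, because the numbers π_v cancel. Its added edges are not in F, so by (5) their reduced weights are at most 1 + η. It follows from (5) that its removed edges cannot all lie in F. Hence it removes some edge f ∈ H₁.

The ends of an edge of T ∩ H₁ have degree at most 1 in F, so that edge has ξ′_e = ξ_e. Thus every removed edge has reduced weight at least 1 − η. Each added edge therefore satisfies

ξ_e ≥ ξ′_e > k(1 − η) − (k − 1)(1 + η) ≥ 1 − 2Kη.

So the whole component lies in G. It has at most 2K edges and all of its degrees are even. Hence f lies on a cycle of G with at most 2K edges, and f is bad. This contradiction shows that T is locally optimal.

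*Step 5. Counting.* Condition on the weights. Each edge now belongs to H₀ independently, with probability at most q₀. So a given tour has at least (1 − 2ε)n edges in H₀ with probability at most 2ⁿq₀^{(1−2ε)n}.

If the instance has fewer than 4^{−n}q₀^{−(1−2ε)n} local optima, then the construction above succeeds with conditional probability at most 2^{−n}. But the construction succeeds w.h.p. So w.h.p. the number of local optima is at least

4^{−n}q₀^{−(1−2ε)n} = n^{((1−a)(1−2ε)−o(1))n}.

Finally, OPT = (1 + o(1))n ln n by Theorem 1, while a − γ and ε may be arbitrarily small. This completes the proof. ♦

Theorems 4 and 6 refer only to N\* and to the set of local optima. They therefore also hold for every neighborhood that is LO-equivalent to one they cover, such as independent 2-opt.

## 8. Conclusions

We have shown that under exponential weights, ln|N\*|/ln|S| is a performance guarantee for every neighborhood structure, provided that (ln|S|)/n → ∞. For regular TSP neighborhoods the guarantee is asymptotically exact, and |S|/|N\*| is the number of local optima up to a factor n^{o(n)}. In this setting the hypothesis of Orlin and Sharma is correct. The size of N\* ranks neighborhoods in the right order even when the size of N does not.

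The results have limits. They describe the worst local optimum, and a particular search algorithm may find a better one. Theorem 1 gives no useful ratio when |S| is too small compared with the number of elements in a solution, as happens for the graph partition problem.

The formula for the number of local optima also depends on the distribution. Take the reinsertion neighborhood with weights uniform on [0, 1]. A tour is locally optimal if its edges have weight at least 3/4 and all chords that skip one city have weight at most 1/4. This has probability 16^{−n}, although |N\*| = n^{(1/3+o(1))n}.

Two questions remain open. The first is whether Theorem 6 extends to connected patterns of unbounded size, such as those of Example 2. The second is whether local search from a random tour, choosing improving moves at random, ends at the ratio γ.

## References

Addario-Berry, L., L. Devroye, G. Lugosi, and R. I. Oliveira. 2019. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *Journal of Mathematical Physics* **60**, 043301.

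Ahuja, R. K., Ö. Ergun, J. B. Orlin, and A. P. Punnen. 2002. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics* **123**, 75–102.

Barvinok, A., and A. Samorodnitsky. 2007. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics* **158**, 159–191. arXiv:math/0302177.

Ben-Eliezer, I., M. Krivelevich, and B. Sudakov. 2012. The size Ramsey number of a directed path. *Journal of Combinatorial Theory, Series B* **102**, 743–755.

Engels, C., and B. Manthey. 2009. Average-case approximation ratio of the 2-opt algorithm for the TSP. *Operations Research Letters* **37**, 83–84.

Ferber, A., R. Nenadov, A. Noever, U. Peter, and N. Škorić. 2017. Robust Hamiltonicity of random directed graphs. *Journal of Combinatorial Theory, Series B* **126**, 1–23.

Kauffman, S., and S. Levin. 1987. Towards a general theory of adaptive walks on rugged landscapes. *Journal of Theoretical Biology* **128**, 11–45.

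Kleitman, D. J., and K. J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* **41**, 167–172.

Manthey, B., and J. van Rhijn. 2024. Counting locally optimal tours in the TSP. arXiv:2410.18650.

Orlin, J. B., and D. Sharma. 2002. The extended neighborhood: Definition and characterization. Working Paper 4392-02, MIT Sloan School of Management.

Potts, C. N., and S. L. van de Velde. 1995. Dynasearch – Iterative local improvement by dynamic programming: Part 1, The traveling salesman problem. Technical Report, University of Twente.
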